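# The Partial Constraint Satisfaction Problem: When Cycle Inequalities Close the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koster, van Hoesel and Kolen showed that the cycle inequalities define facets of the partial constraint satisfaction polytope, and found that they often close the integrality gap. We determine for which penalty functions this always happens. Let the penalties come from a finite set $\Gamma$ of functions on a finite domain with values in $\mathbb Q\cup\{\infty\}$. We prove that the LP relaxation with the cycle inequalities attains the integer optimum on every instance if and only if $\Gamma$ satisfies the bounded width condition. These facets therefore solve, in the original variables, every such $\Gamma$ that is solved by a fixed level of the Sherali–Adams or Lasserre hierarchy. The same characterization holds after adding the clique-cycle inequalities, and it holds for the basic semidefinite relaxation. Under the bounded width condition at most one cut per edge variable is needed, and for a fixed domain these cuts can be found in polynomial time. When the domain is part of the input, deciding whether a cycle inequality is violated is NP-complete, already on a triangle.

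## 1 The partial constraint satisfaction problem over a language

An instance $I$ of the partial constraint satisfaction problem (PCSP) consists of a simple graph $G=(V,E)$, a finite domain $D$, vertex penalties $Q_v:D\to\overline{\mathbb Q}$ and edge penalties $P_{vw}:D^2\to\overline{\mathbb Q}$. Here $\overline{\mathbb Q}=\mathbb Q\cup\{\infty\}$ and $P_{wv}(b,a)=P_{vw}(a,b)$. Its optimal value is

$$z_{IP}=\min_{s:V\to D}\ \sum_{v\in V}Q_v(s(v))+\sum_{vw\in E}P_{vw}(s(v),s(w)).\tag{1}$$

Infinite penalties express hard constraints. They also allow each vertex to have its own domain.

A *language* is a finite set $\Gamma$ of unary and binary functions on $D$ with values in $\overline{\mathbb Q}$. In a *$\Gamma$-instance* the objective is a sum of positive rational multiples of functions from $\Gamma$, each applied to the value of one vertex or to the values of two adjacent vertices. A relaxation is *exact* for $\Gamma$ if its value is $z_{IP}$ on every $\Gamma$-instance. An infeasible relaxation has value $\infty$.

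Koster, van Hoesel and Kolen [8] formulated the PCSP as a $\{0,1\}$-program. By lifting from two-valued domains they obtained two classes of facets, the cycle inequalities and the clique-cycle inequalities. For two values the former are the odd cycle inequalities of the Boolean quadric polytope (Padberg [13]). Cycle inequalities alone closed the gap on eleven of their twelve test instances, and they left the separation problem for later work. We ask for which languages these facets give an exact relaxation.

The answer uses the following standard notions. An operation $g:D^m\to D$ acts on $m$ tuples coordinatewise. A probability distribution $\omega$ on $m$-ary operations is a *fractional polymorphism* of $\Gamma$ if

$$\mathbb E_{g\sim\omega}\,\phi(g(t_1,\dots,t_m))\le\frac1m\sum_{i=1}^m\phi(t_i)\tag{2}$$

for all $\phi\in\Gamma$ and all tuples $t_1,\dots,t_m$. Let $\operatorname{supp}(\Gamma)$ be the set of operations that have positive probability in some fractional polymorphism. The language satisfies the *bounded width condition* (BWC) if, for every $m\ge3$, some $m$-ary $g\in\operatorname{supp}(\Gamma)$ satisfies

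$$g(b,a,\dots,a)=g(a,b,a,\dots,a)=\dots=g(a,\dots,a,b)\qquad\forall a,b\in D.\tag{3}$$

Submodular penalties satisfy the BWC, and so do hard 2-SAT clauses. A third example consists of arbitrary vertex penalties together with hard constraints that prescribe a bijection between the values of adjacent vertices. In this example cuts are needed. Take $D=\{1,2,3\}$ and a triangle with two identity constraints and one constraint that exchanges 1 and 2. Give value 3 penalty one at a single vertex. Then the LP value is 0 and $z_{IP}=1$.

Our main result is that **the cycle inequalities give an exact relaxation for $\Gamma$ if and only if $\Gamma$ satisfies the BWC**. The same holds for the basic semidefinite relaxation. Combined with a known hardness theorem this yields a dichotomy: if $\Gamma$ contains an injective finite vertex penalty, then either the PCSP over $\Gamma$ is NP-hard or the cycle inequalities solve it.

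The closest earlier work is by Thapper and Živný [17, 18]. They proved that under the BWC the third level of the Sherali–Adams hierarchy is exact, and that otherwise no fixed level of the Sherali–Adams or Lasserre hierarchy is. The third level has variables for all triples of vertices, whatever $G$ is, and it implies all cycle inequalities. Their proof combines independent copies of an optimal solution and then subtracts an integral solution. Neither step is guaranteed to preserve additional cuts, so we need a different argument.

Two extreme cases of our result follow from earlier work. If all penalties are $0$ or $\infty$, it follows from the consistency theorems of Kozik [9, 10] and, for the semidefinite relaxation, from Barto and Kozik [4]. If all penalties are finite, the BWC already makes the plain LP exact (see [6, 7]). The new case is the one in which hard constraints and finite penalties interact. We treat it by extending a theorem of Kolmogorov, Krokhin and Rolínek [6] from global to local consistency.

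The cycle inequalities are also used for inference in graphical models. Sontag and Jaakkola [16] separate them for a given list of domain partitions. Sontag, Choe and Li [15] proved NP-hardness of a related problem, that of choosing the cycle which most improves a dual bound. Lev-Ran, Arkhipov and Kolmogorov [12] use singleton arc consistency to choose tightenings in practice.

Section 2 defines the relaxations and states the results we rely on. Section 3 proves that consistency can be transferred from an LP solution to a set of assignments that cost no more. Section 4 derives the characterization, Section 5 deals with separation, and Section 6 concludes.

## 2 Formulation, Networks and Known Results

For each vertex there are variables $y(v,a)$, and for each edge there are variables $x(v,a,w,b)=x(w,b,v,a)$. The polytope $L(I)$ consists of the points $\xi=(y,x)\ge0$ that satisfy

$$\sum_{a\in D}y(v,a)=1\quad\forall v\in V,\qquad \sum_{b\in D}x(v,a,w,b)=y(v,a)\quad\forall vw\in E,\ a\in D,\tag{4}$$

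and in which every variable with an infinite penalty is zero. The cost $c(\xi)$ is the sum of the other variables weighted by their penalties. Its minimum over $L(I)$ is $z_{LP}$. The integral points of $L(I)$ are the assignments of finite cost.

For $A,B\subseteq D$ we write $y(v,A)$ and $x(v,A,w,B)$ for the corresponding sums, and $\bar A=D\setminus A$. A chordless cycle $v_1,\dots,v_k$ with $k\ge3$ and sets $A_1,\dots,A_k\subseteq D$ define the *cycle inequality*

$$x(v_1,A_1,v_k,\bar A_k)\le\sum_{i=1}^{k-1}x(v_i,A_i,v_{i+1},\bar A_{i+1}).\tag{5}$$

To compare this with [8], put $\delta_{ij}=x(v_i,A_i,v_j,\bar A_j)+x(v_i,\bar A_i,v_j,A_j)$. The inequality given there is

$$\sum_{i=1}^{k-1}(1-\delta_{i,i+1})+\delta_{1k}\le k-1.\tag{6}$$

By (4) we have $\delta_{ij}=2x(v_i,A_i,v_j,\bar A_j)+y(v_j,A_j)-y(v_i,A_i)$, so (5) and (6) are equivalent. The facets of [8] are the cases in which all $A_i$ are nonempty and proper. In the other cases (5) holds throughout $L(I)$, since the $i$-th term on the right is at least $y(v_i,A_i)-y(v_{i+1},A_{i+1})$.

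Let $z_C$ be the minimum cost over the points of $L(I)$ that satisfy all cycle inequalities. Let $z_{CC}$ be the minimum when the clique-cycle inequalities of [8] are added as well. For the characterization we only need that these are valid and are defined on cliques with at least three vertices.

The *basic semidefinite relaxation*, with value $z_{SDP}$, consists of the points of $L(I)$ for which there are real vectors $\zeta(v,a)$ such that

$$\langle\zeta(v,a),\zeta(v,b)\rangle=\begin{cases}y(v,a)&a=b\\0&a\ne b,\end{cases}\qquad\langle\zeta(v,a),\zeta(w,b)\rangle=x(v,a,w,b)\quad\forall vw\in E.\tag{7}$$

A *network* $R$ on $G$ consists of nonempty sets $R_v\subseteq D$ and relations $R_{vw}\subseteq R_v\times R_w$ for $vw\in E$, with $R_{wv}$ the transpose of $R_{vw}$. It is *closed* if all these sets are closed under the operations in $\operatorname{supp}(\Gamma)$. The positive coordinates of a point $\xi\in L(I)$ form a network, the *support* of $\xi$.

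A *pattern* is a finite graph $K$ with a homomorphism $\pi:K\to G$. We say that a vertex $i$ of $K$ lies *over* $\pi(i)$. A *realization* of $K$ in $R$ is a map $s$ with $s(i)\in R_{\pi(i)}$ for all vertices $i$ and $(s(i),s(j))\in R_{\pi(i)\pi(j)}$ for all edges $ij$. A *solution* of $R$ is a realization of $G$ itself. The pattern is *total* in $R$ if, for every vertex $i$ and every $a\in R_{\pi(i)}$, some realization has $s(i)=a$.

A closed walk in $G$ is viewed as a pattern on a cycle of the same length, or on an edge or a vertex if the length is 2 or 0. Concatenation of walks is written as a product. We call $R$ *consistent* if

- every edge of $G$ is total in $R$, and
- for any two closed walks $p,q$ starting at the same vertex, there is a $j\ge0$ such that $(pq)^jp$ is total in $R$.

By (4), the first condition holds for the support of every point of $L(I)$.

Finally, an operation of arity $m\ge2$ is *cyclic* if it is invariant under cyclic shifts of its arguments. A fractional polymorphism is cyclic if all its operations are. We use three known theorems.

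**Theorem 2.1** (Kolmogorov, Krokhin and Rolínek [6]) *Let $\Gamma$ have a cyclic fractional polymorphism. Consider a $\Gamma$-instance in which, whenever $Q_v(a)<\infty$, some assignment of finite cost gives $v$ the value $a$. Then $z_{LP}=z_{IP}$.*

**Theorem 2.2** (Kozik [10]) *If $\Gamma$ satisfies the BWC, then every closed and consistent network has a solution.*

Kozik's hypothesis is slightly weaker than ours, as it asks for totality of $(pq)^jp$ only at the starting vertex. His theorem concerns relations of bounded width, a property that operations satisfying (3) guarantee [3]. It is stated for cores, and the form above follows by retracting onto a core, which preserves totality. For the cycle inequalities we only need the case in which all closed walks are total, which is Theorem 3.3 of [9].

**Theorem 2.3** (Thapper and Živný [17, 18]) *Let $\Gamma$ be a finite set of $\overline{\mathbb Q}$-valued functions on $D$, of any arities, that violates the BWC. Then no fixed level of the Sherali–Adams or Lasserre hierarchy is exact for $\Gamma$. If in addition $\Gamma$ contains an injective function $D\to\mathbb Q$, then minimization over $\Gamma$-instances is NP-hard.*

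For $k$ at least the largest arity, level $k$ of the Sherali–Adams hierarchy minimizes the expected cost over families of distributions, one on the assignments of each set of at most $k$ variables, with matching marginals. The second Lasserre level provides vectors satisfying (7).

The next lemma is also known (see Kozik and Ochremiak [11]). We give the argument because it is usually stated for cores.

**Lemma 2.1** *If $\Gamma$ satisfies the BWC, then it has a cyclic fractional polymorphism.*

**Proof.** The set $\operatorname{supp}(\Gamma)$ contains the projections and is closed under composition [11, 17]. Choose in it a unary $h$ whose image $C$ is as small as possible. After replacing $h$ by a power, $h$ is the identity on $C$. Let $g\in\operatorname{supp}(\Gamma)$ be ternary and satisfy (3). By minimality, $a\mapsto h(g(a,a,a))$ permutes $C$. Following $h\circ g$ by a suitable power of this map gives an operation $g'$ with values in $C$ that satisfies (3) and has $g'(a,a,a)=a$ on $C$.

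By the cyclic term theorem of Barto and Kozik [2], such an operation generates a cyclic operation on $C$. Applying $h$ to its arguments gives a cyclic operation $g_0\in\operatorname{supp}(\Gamma)$ on $D$, say of arity $m$.

Let $\omega$ be a fractional polymorphism with $\omega(g_0)>0$, and let $\tau$ be the cyclic shift on $D^m$. For an $m$-ary $g$ put $\hat g=(g,g\tau,\dots,g\tau^{m-1}):D^m\to D^m$. Draw $g_1,\dots,g_n$ independently from $\omega$. By repeated use of (2), the distribution of $g_n\circ\hat g_{n-1}\circ\dots\circ\hat g_1$ is a fractional polymorphism. Every $\hat g$ commutes with $\tau$, and $\hat g_0\tau=\hat g_0$. Hence the composition is cyclic as soon as some $g_i$ equals $g_0$. The $m$-ary fractional polymorphisms form a compact set, and any limit point for $n\to\infty$ is cyclic. ∎

## 3 Transfer theorems

Suppose that $\xi\in L(I)$ has a consistent support. Theorem 2.2 then produces an assignment of finite cost, but says nothing about that cost. On the other hand, all assignments inside the support of an optimal LP solution are optimal, but this support need not be consistent. In this section we obtain both properties at once.

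Throughout, $I$ is a $\Gamma$-instance and $\xi\in L(I)$. Let $R$ be the network obtained by closing each set and each relation in the support of $\xi$ under $\operatorname{supp}(\Gamma)$. Inequality (2) holds for all $Q_v$ and $P_{vw}$, so the penalties are finite on $R$. Let $F$ be the face of $L(I)$ formed by the points whose support is contained in $R$.

**Lemma 3.1** *Every pattern that is total in the support of $\xi$ is total in $R$. Moreover, $F$ contains a rational point with support exactly $R$.*

**Proof.** An operation in $\operatorname{supp}(\Gamma)$ maps realizations in $R$ to a realization in $R$. So the values that these realizations take at a given vertex over $v$ form a closed set. For a pattern as in the statement this set contains every $a$ with $y(v,a)>0$, and therefore equals $R_v$.

Let $\xi^1$ be the average of the vertices of $F$. It is rational, and its support contains that of every point of $F$. Take an $m$-ary $g\in\operatorname{supp}(\Gamma)$. Replace each vertex and edge distribution of $\xi^1$ by the distribution of $g$ applied to $m$ independent samples from it. The new point satisfies (4) and lies in $F$, so its support is contained in that of $\xi^1$. Thus the support of $\xi^1$ is closed. Since it contains the support of $\xi$, it equals $R$. ∎

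Let $\mu$ be the minimum of $c$ on $F$, so that $\mu\le c(\xi)$. Let $\xi^2$ be the average of the optimal vertices of $F$, and let $S$ be its support. Then

$$\text{a point of }F\text{ has cost }\mu\text{ if and only if its support is contained in }S.\tag{8}$$

Necessity is clear. Conversely, if the support of $\eta\in F$ is contained in $S$, then $\xi^2+\varepsilon(\xi^2-\eta)\in F$ for small $\varepsilon>0$. This forces $c(\eta)\le\mu$.

The network $S$ is defined by a global optimization. The next lemma describes it by local penalties that inherit the fractional polymorphisms of $\Gamma$. Reduced costs would also describe $S$, but they need not satisfy (2). We use instead the known representation of rational LP solutions by assignments on graph covers (see Vontobel [19]), with one cover that carries both $\xi^1$ and $\xi^2$.

**Lemma 3.2** *For every vertex or edge $e$ of $G$ there is a function $\psi_e\ge0$, on $D$ or $D^2$ respectively and with values in $\overline{\mathbb Q}$, such that*

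1. *$\psi_e$ is finite exactly on $R_e$;*
2. *$\psi_e$ is zero exactly on $S_e$;*
3. *$\psi_e$ satisfies (2) for every fractional polymorphism of $\Gamma$.*

*In particular, $S$ is closed.*

**Proof.** Write $\xi^t=(y^t,x^t)$ for $t=1,2$, and let $N$ be a common denominator of all coordinates. Take disjoint sets $\Omega_1,\Omega_2$ of size $N$. Let $H$ be the group of permutations of $\Omega_1\cup\Omega_2$ that preserve both parts.

For each $v$ choose $\lambda_v:\Omega_1\cup\Omega_2\to D$ that takes each value $a$ exactly $Ny^t(v,a)$ times on $\Omega_t$. Orient the edges of $G$. By (4), for each oriented edge $vw$ we can choose $\sigma_{vw}\in H$ such that

$$|\{i\in\Omega_t:\lambda_v(i)=a,\ \lambda_w(\sigma_{vw}(i))=b\}|=Nx^t(v,a,w,b)\tag{9}$$

for all $a,b$ and $t=1,2$.

Let $\tilde G$ be the pattern with vertex set $V\times H$ and with an edge between $(v,h)$ and $(w,\sigma_{vw}h)$ for every oriented edge $vw$ and every $h\in H$. For a realization $s$ of $\tilde G$ in $R$, let $\bar s$ record the relative frequency of each value over each vertex, and of each pair over each edge. Every vertex over $v$ meets exactly one edge over each edge at $v$. Hence $\bar s$ satisfies (4), and $\bar s\in F$. Note that $c(\bar s)$ is the total penalty of $s$ on $\tilde G$ divided by $|H|$. Define

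$$\psi_v(a)=\min\{c(\bar s)-\mu:\ s(v,\mathrm{id})=a\},$$

$$\psi_{vw}(a,b)=\min\{c(\bar s)-\mu:\ s(v,\mathrm{id})=a,\ s(w,\sigma_{vw})=b\},$$

where $s$ ranges over the realizations in $R$ and an empty minimum is $\infty$. These functions are nonnegative, and they are infinite outside $R$. By (8) they are positive outside $S$.

For $i\in\Omega_t$ put $s_i(v,h)=\lambda_v(h(i))$. If $h$ is uniform in $H$, then $h(i)$ is uniform in $\Omega_t$. By (9), $s_i$ is therefore a realization with $\bar s_i=\xi^t$. It gives $(v,\mathrm{id})$ and $(w,\sigma_{vw})$ the values $\lambda_v(i)$ and $\lambda_w(\sigma_{vw}(i))$. As $i$ runs through $\Omega_t$, we obtain in this way every value and every pair in the support of $\xi^t$. Taking $t=1$ proves statement 1, and taking $t=2$ proves statement 2.

For statement 3, let $t_1,\dots,t_m\in R_e$, and let $s^1,\dots,s^m$ attain the corresponding minima. Since $R$ is closed, $g(s^1,\dots,s^m)$ is a realization for every $m$-ary $g\in\operatorname{supp}(\Gamma)$. It is admissible in the minimum that defines $\psi_e(g(t_1,\dots,t_m))$. Summing (2) over all vertices and edges of $\tilde G$ gives (2) for $\psi_e$.

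Finally, if all $t_i$ lie in $S_e$, the right side of (2) for $\psi_e$ is zero. So $g(t_1,\dots,t_m)\in S_e$ for every $g$ of positive probability. ∎

We can now prove the transfer theorem. It does not require bounded width.

**Theorem 3.1** *Let $\Gamma$ have a cyclic fractional polymorphism, let $I$ be a $\Gamma$-instance, and let $\xi\in L(I)$. There is a closed network $T$ such that*

1. *every pattern that is total in the support of $\xi$ is total in $T$;*
2. *every solution of $T$ has cost at most $c(\xi)$.*

**Proof.** Let $\mathcal K$ be the class of patterns that are total in $R$. If two members of $\mathcal K$ are glued at a pair of vertices over the same vertex of $G$, the result is again in $\mathcal K$. Indeed, we can realize the part that contains the prescribed value and then extend to the other part from the common vertex.

We claim that every $K\in\mathcal K$ has a realization in $S$. Consider the PCSP on $K$ with penalties $\psi_{\pi(i)}$ on the vertices and $\psi_{\pi(i)\pi(j)}$ on the edges. By Lemma 3.2 these functions form a language with a cyclic fractional polymorphism, and the assignments of finite cost are the realizations in $R$. Since $K$ is total in $R$, Theorem 2.1 applies. Copying $\xi^2$ to $K$ along $\pi$ gives an LP solution of cost zero. So there is an assignment of cost zero, and this is a realization in $S$.

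Let $T_v$ be the set of those $a\in S_v$ such that, for every $K\in\mathcal K$ and every vertex $i$ of $K$ over $v$, some realization in $S$ has $s(i)=a$. Put $T_{vw}=S_{vw}\cap(T_v\times T_w)$.

For each $a\in S_v\setminus T_v$ choose a pattern and a vertex that exclude $a$, and glue these patterns at the chosen vertices. If there is no such $a$, take a single vertex. This gives $K_v\in\mathcal K$ with a vertex $r_v$ over $v$ such that

$$T_v=\{s(r_v):s\text{ is a realization of }K_v\text{ in }S\}.\tag{10}$$

By the claim, $T_v$ is nonempty. Since $S$ is closed, (10) also shows that $T$ is closed.

Let $K$ be total in the support of $\xi$. Then $K\in\mathcal K$ by Lemma 3.1. At every vertex $j$ of $K$ attach a copy of $K_{\pi(j)}$ by its vertex $r_{\pi(j)}$. The enlarged pattern belongs to $\mathcal K$. So for any vertex $i$ of $K$ and any $a\in T_{\pi(i)}$, it has a realization in $S$ with $s(i)=a$. By (10), the restriction of $s$ to $K$ is a realization in $T$. This proves statement 1.

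A solution of $T$ is a solution of $S$. By (8) it has cost $\mu\le c(\xi)$. ∎

**Theorem 3.2** *Let $\Gamma$ satisfy the BWC and let $I$ be a $\Gamma$-instance. If $\xi\in L(I)$ has a consistent support, then $c(\xi)\ge z_{IP}$.*

**Proof.** By Lemma 2.1 we may apply Theorem 3.1. Consistency only requires certain patterns to be total, so $T$ is consistent. By Theorem 2.2 it has a solution, and this solution costs at most $c(\xi)$. ∎

## 4 Exact relaxations of the PCSP

By Theorem 3.2, a relaxation is exact under the BWC if all its points have consistent supports. We check this for the cycle inequalities and for the semidefinite relaxation, and then prove the converse.

In this section $R$ denotes the support of a point $\xi\in L(I)$. For a walk $p$ from $v$ to $w$, let $R_p\subseteq R_v\times R_w$ be the composition of the relations along $p$. For $A\subseteq R_v$ put $A+p=\{b:(a,b)\in R_p\text{ for some }a\in A\}$. Since edges are total, $A+p$ is nonempty whenever $A$ is, and $R_v+p=R_w$.

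### 4.1 The cycle inequalities

Call a walk $p$ from $v$ to $w$ *defective* if $vw\in E$ and $R_{vw}\not\subseteq R_p$.

**Lemma 4.1** *If there is no defective walk, then $R$ is consistent. Otherwise, the vertices of a shortest defective walk form a chordless cycle. On this cycle there is an inequality (5), with all $A_i$ nonempty and proper, whose left side is positive at $\xi$ and whose right side is zero at $\xi$.*

**Proof.** Suppose that no walk of length less than $\ell$ is defective. We first show that $(a,a)\in R_q$ for every closed walk $q$ at a vertex $v$ of length at most $\ell$, and every $a\in R_v$. This is clear for length zero. Otherwise $q$ consists of a shorter walk $q'$ from $v$ to a neighbour $w$, followed by the edge $wv$. Choose $b$ with $(a,b)\in R_{vw}$. Then $(a,b)\in R_{q'}$, and so $(a,a)\in R_q$.

If there is no defective walk at all, this applies to every rotation of every closed walk. Thus all closed walks are total, and $R$ is consistent.

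Now let $p=(v_1,\dots,v_k)$ be a shortest defective walk. Clearly $k\ge3$. If $p$ repeats a vertex, delete the closed walk between the two occurrences. By the first paragraph the remaining walk $p'$ has $R_{p'}\subseteq R_p$. So $p'$ is defective, a contradiction. Next suppose $v_iv_j\in E$ with $j\ge i+2$ and $(i,j)\ne(1,k)$. The subwalk from $v_i$ to $v_j$ is not defective. Replacing it by the edge again gives a shorter walk $p'$ with $R_{p'}\subseteq R_p$. Hence $v_1,\dots,v_k$ is a chordless cycle.

Take $(a,b)\in R_{v_1v_k}\setminus R_p$ and put $A_i=\{a\}+(v_1,\dots,v_i)$. Every term on the right of (5) is zero. Since $b\notin A_k$, the left side is at least $x(v_1,a,v_k,b)>0$. Each $A_i$ is nonempty. It is also proper, because $A_i=R_{v_i}$ would give $b\in A_k$. ∎

### 4.2 The semidefinite relaxation

The following lemma adapts an argument of Barto and Kozik [4]. We need totality at every position of the closed walk.

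**Lemma 4.2** *If there are vectors satisfying (7) for $\xi$, then $R$ is consistent.*

**Proof.** For $A\subseteq R_v$ put $\zeta(v,A)=\sum_{a\in A}\zeta(v,a)$. Let $vw$ be an edge and $B=A+(v,w)$. Then $x(v,A,w,B)=y(v,A)$, and hence

$$\|\zeta(v,A)-\zeta(w,B)\|^2=y(w,B)-y(v,A)=x(v,\bar A,w,B).\tag{11}$$

Let $p$ be a closed walk at $v$. By (11), $y(v,A+p)\ge y(v,A)$. If equality holds, all three expressions in (11) vanish at every step. Then $\zeta(v,A+p)=\zeta(v,A)$. The vectors $\zeta(v,a)$ with $a\in R_v$ are orthogonal and nonzero, so $A+p=A$. Moreover, no value outside $A$ reaches $A$ along $p$.

Fix closed walks $p,q$ at $v$. For $a\in R_v$, the $y$-values of the sets

$$\{a\},\quad\{a\}+p,\quad\{a\}+pq,\quad\{a\}+pqp,\ \dots$$

do not decrease, so they are eventually constant. The sets themselves are then eventually equal to a nonempty set $A(a)$. We have $A(a)+p=A(a)+q=A(a)$, and no outside value reaches $A(a)$ along $p$ or $q$. Since $a$ reaches $A(a)$, it follows that $a\in A(a)$.

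If $b\in A(a)$, then $A(b)\subseteq A(a)$. So $a$ reaches $A(b)$, which gives $a\in A(b)$ and $A(a)=A(b)$. Thus the sets $A(a)$ partition $R_v$.

Choose $n$ such that $\{a\}+(pq)^n=A(a)$ for all $a$. Every concatenation of copies of $p$ and $q$ that contains $(pq)^n$ then takes $\{a\}$ to $A(a)$.

Consider a position on the closed walk $(pq)^{2n+1}p$ and a value at that position. The position lies in one copy of $p$ or $q$. Extend the value in both directions along this copy. Its end values $a$ and $a'$ satisfy $A(a)=A(a')$. The rest of the closed walk, read cyclically, contains $(pq)^n$, and therefore leads from $a'$ back to $a$. So $(pq)^{2n+1}p$ is total. ∎

### 4.3 The characterization

To cover the clique-cycle inequalities in the converse, we remove all triangles from an instance with a gap. The construction is in the spirit of the sparse incomparability lemma of Feder and Vardi [5].

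**Lemma 4.3** *If $\Gamma$ violates the BWC, then there is a $\Gamma$-instance on a triangle-free graph with $z_C<z_{IP}$.*

**Proof.** By Theorem 2.3 there is a $\Gamma$-instance $I$ with a third-level Sherali–Adams solution whose marginals $\xi\in L(I)$ satisfy $c(\xi)<z_{IP}(I)$. For vertices $u,w$, not necessarily distinct, let $\rho(u,A,w,C)$ be the probability in this solution that $u$ has a value in $A$ and $w$ has a value outside $C$. Any three vertices have a joint distribution, so

$$\rho(u,A,w,C)\le\rho(u,A,v,B)+\rho(v,B,w,C).\tag{12}$$

For every $\varepsilon>0$ there is a triangle-free regular graph $J$ whose nontrivial eigenvalues, divided by the degree, have absolute value at most $\varepsilon^2$ (Alon [1]). Let $I'$ have the vertices $(v,i)$ for $v\in V$ and $i\in V(J)$. Join $(v,i)$ and $(w,j)$ if $vw\in E$ and $ij\in E(J)$. This graph is triangle-free. Divide each penalty of $I$ equally among the corresponding vertices or edges of $I'$.

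Copying $\xi$ gives a point of $L(I')$ of cost $c(\xi)$. By repeated use of (12) it satisfies all cycle inequalities. Hence $z_C(I')\le c(\xi)$.

Let $s$ be an assignment of $I'$ of finite cost. Let $\nu_v$ and $\nu_{vw}$ be its value frequencies over $v$ and over $vw$. By the expander mixing lemma,

$$|\nu_{vw}(a,b)-\nu_v(a)\nu_w(b)|\le\varepsilon^2.$$

Call $a$ heavy at $v$ if $\nu_v(a)>\varepsilon$. Heavy values at adjacent vertices have $\nu_{vw}(a,b)>0$, so their edge penalty is finite. For $\varepsilon<1/|D|$, choose independently for each $v$ a value from $\nu_v$ conditioned on being heavy. This assignment of $I$ always has finite cost. Its vertex and edge distributions are within $O(\varepsilon)$ of $\nu_v$ and $\nu_{vw}$.

Therefore $z_{IP}(I)\le z_{IP}(I')+O(\varepsilon)$, with a constant that depends only on $I$. This includes the case $z_{IP}(I)=\infty$, in which $s$ cannot exist. For small $\varepsilon$ we obtain $z_{IP}(I')>c(\xi)$. ∎

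**Theorem 4.1** *For every language $\Gamma$ the following are equivalent.*

1. *$\Gamma$ satisfies the bounded width condition.*
2. *$z_C=z_{IP}$ for every $\Gamma$-instance.*
3. *$z_{CC}=z_{IP}$ for every $\Gamma$-instance.*
4. *$z_{SDP}=z_{IP}$ for every $\Gamma$-instance.*

**Proof.** Assume statement 1. By Lemma 4.1, a point of $L(I)$ that satisfies all cycle inequalities has a consistent support. By Lemma 4.2, so does every point of the semidefinite relaxation. Theorem 3.2 gives statements 2 and 4.

Statement 2 implies statement 3, since $z_C\le z_{CC}\le z_{IP}$. A triangle-free graph has no clique-cycle inequalities, so statement 3 implies statement 1 by Lemma 4.3. Statement 4 makes the second Lasserre level exact, and so implies statement 1 by Theorem 2.3. ∎

Together with the last part of Theorem 2.3 this gives the dichotomy announced in Section 1.

**Corollary 4.1** *Let $\Gamma$ contain an injective function $D\to\mathbb Q$. Then either $z_C=z_{IP}$ for every $\Gamma$-instance, or the PCSP over $\Gamma$ is NP-hard.*

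When all vertex penalties are available, the conclusion extends from the optimal value to the optimal points.

**Corollary 4.2** *Let $\Gamma$ satisfy the BWC and contain all functions $D\to\{0,1\}$. If $(y,x)$ is optimal for the cycle relaxation of a $\Gamma$-instance, then $y$ is a convex combination of the $y$-vectors of optimal assignments.*

**Proof.** Otherwise there is a rational vector $q$ with $q\cdot y<q\cdot y'$ for the vector $y'$ of every optimal assignment. Add $\varepsilon q$ to the vertex penalties, with $\varepsilon>0$ rational. Up to an additive constant, this is again a $\Gamma$-instance. For small $\varepsilon$ its optimal assignments are among the old ones, so $(y,x)$ is cheaper than all of them. This contradicts Theorem 4.1. ∎

Functions of higher arity can be handled with one vertex per term, much as [8] handles the clauses of MAX SAT. Let $\Gamma$ be a finite set of $\overline{\mathbb Q}$-valued functions of arity at most $r$, and consider a sum of such functions. Introduce a vertex for each variable and for each term, all with domain $D^r$. The first coordinate at a variable vertex represents that variable. The leading coordinates at a term vertex represent the arguments of the term, and the term is its vertex penalty. Hard edge constraints require each argument to equal its variable.

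**Corollary 4.3** *The cycle relaxation is exact on all instances obtained in this way if and only if $\Gamma$ satisfies the BWC.*

**Proof.** Acting coordinatewise on $D^r$, a fractional polymorphism of $\Gamma$ satisfies (2) for the new penalties, and the identities (3) are preserved. So the BWC is sufficient by Theorem 4.1.

Conversely, take a Sherali–Adams solution of level $3r$ for the original sum, and give all unused coordinates a fixed value. This yields matching distributions on all triples of vertices of the PCSP. By (12) their marginals satisfy the cycle inequalities, and the cost is unchanged. If the cycle relaxation is exact, then so is level $3r$, and Theorem 2.3 gives the BWC. ∎

## 5 Separation

There are exponentially many cycle inequalities. We first show that few of them are needed, and that their choice does not depend on the finite penalties.

**Theorem 5.1** *Fix $D$. Given $G$ and the positions of the infinite penalties, one can compute in polynomial time a set of at most $|E||D|^2$ cycle inequalities with the following property. For every instance $I$ with these data over a language satisfying the BWC, the minimum of $c$ over $L(I)$ subject to these inequalities equals $z_{IP}$.*

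**Proof.** Start with the polytope $M=L(I)$, which depends only on the given data. If $M$ is empty, stop. In that case $z_{IP}=\infty$, since $M$ will always contain all assignments of finite cost.

Otherwise maximize each variable over $M$ and average the results. This gives a point $\xi\in M$ whose support contains that of every point of $M$. Find a shortest defective walk for this support, if there is one. This can be done by breadth-first search, from every pair $(v,\{a\})$ with $y(v,a)>0$, in the digraph with arcs $(v,A)\to(w,A+(v,w))$. That digraph has at most $2^{|D|}|V|$ nodes.

If a defective walk exists, add the inequality of Lemma 4.1 to $M$ and repeat. Its right side vanishes at $\xi$, and therefore on all of $M$. So it fixes to zero an $x$-variable that was positive at $\xi$. This can happen at most $|E||D|^2$ times.

If no defective walk exists, stop. The support of $\xi$ is then consistent. For $\eta\in M$ and $0<\varepsilon<1$, the point $(1-\varepsilon)\eta+\varepsilon\xi$ has the same support as $\xi$. By Theorem 3.2 it costs at least $z_{IP}$. Letting $\varepsilon\to0$ gives $c(\eta)\ge z_{IP}$. ∎

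Next we consider the general separation problem raised in [8], in which the domains may be large.

**Theorem 5.2** *Let the domain be part of the input. Deciding whether a given rational point $(y,x)\ge0$ satisfying (4) violates a cycle inequality is NP-complete, even if $G$ is a triangle.*

**Proof.** A violated inequality is a certificate, so the problem is in NP. On a triangle $v_1,v_2,v_3$, let $\alpha,\beta,\gamma:D\to\{0,1\}$ be the indicator functions of $A_1$, $\bar A_2$ and $A_3$. With probabilities taken in the three edge distributions, (6) becomes

$$\Pr(\alpha\ne\beta)+\Pr(\beta\ne\gamma)+\Pr(\alpha\ne\gamma)\le2.\tag{13}$$

We reduce from NOT-ALL-EQUAL 3-SAT, which is NP-complete (Schaefer [14]). Add a new variable $o$ to the formula, and let $D$ be the set of all literals. Let $\mathcal T\subseteq D^3$ consist of the clauses, each in an arbitrary order, and of all permutations of the triples $(p,l,\bar l)$ with $p\in\{o,\bar o\}$ and $l\in D$. Put $n=|\mathcal T|$.

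View the members of $\mathcal T$ as assignments of the triangle and average their incidence vectors. On the edge $v_1v_3$, subtract $1/n$ from the pairs $(o,o)$ and $(\bar o,\bar o)$, and add $1/n$ to $(o,\bar o)$ and $(\bar o,o)$. This preserves (4). The point stays nonnegative because $(o,\bar o,o)$ and $(\bar o,o,\bar o)$ belong to $\mathcal T$.

Let $m$ be the number of triples $(l_1,l_2,l_3)\in\mathcal T$ with $\alpha(l_1)=\beta(l_2)=\gamma(l_3)$. The left side of (13) equals $2+(\Delta-2m)/n$, where

$$\Delta=[\alpha(o)\ne\gamma(\bar o)]+[\alpha(\bar o)\ne\gamma(o)]-[\alpha(o)\ne\gamma(o)]-[\alpha(\bar o)\ne\gamma(\bar o)]$$

and brackets denote indicators. We have $\Delta\in\{-2,0,2\}$. So (13) is violated if and only if

$$m=0\qquad\text{and}\qquad\alpha(o)=\gamma(o)\ne\alpha(\bar o)=\gamma(\bar o).\tag{14}$$

If the formula has a not-all-equal assignment, extend it to $o$ and use it for $\alpha$, $\beta$ and $\gamma$. Then (14) holds.

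Conversely, assume (14). Since $\alpha(o)\ne\alpha(\bar o)$, the triples $(p,l,\bar l)$ force $\beta(l)\ne\gamma(\bar l)$ for all $l$. Since $\gamma(o)\ne\gamma(\bar o)$, the triples $(l,\bar l,p)$ force $\alpha(l)\ne\beta(\bar l)$ for all $l$. It follows that $\alpha=\gamma$ and $\beta(o)\ne\beta(\bar o)$. The triples $(l,p,\bar l)$ now force $\alpha(l)\ne\gamma(\bar l)$. Hence $\alpha=\beta=\gamma$ is a truth assignment. As $m=0$, no clause has three equal values under it. ∎

On a triangle the clique-cycle inequalities define the same facets as the cycle inequalities [8]. Their separation problem is therefore NP-complete as well.

## 6 Concluding Remarks

For a language satisfying the bounded width condition, the cycle facets of [8] reach the integer optimum without the additional variables of the Sherali–Adams and Lasserre hierarchies. The proof of Theorem 5.1 shows why. It is enough that the cuts fix to zero the variables that the hard constraints exclude around cycles. After that the ordinary LP is exact.

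The characterization concerns exactness on all instances of a language. It makes no claim about the size of the gap for other languages, such as the general interference penalties of frequency assignment.

One question remains open here. The algorithm of Theorem 5.1 alternates between graph search and linear programming. We do not know whether, under the BWC, it suffices to enforce consistency on the hard constraints once and then solve a single linear program.
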